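\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\pre}{\mathsf{pred}}
\newcommand{\pos}{\operatorname{pos}}
\title{The Exact Computational Threshold for Well-Supported Equilibria\\ in Layered Perturbed Markov Team Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Markov $\alpha$-potential games stop at an error floor that depends on $\alpha$. We determine the true floor for each given perturbation of a team game. Fix a $k$-player Markov game with layered transitions, for example one with a finite horizon or with action-independent transitions. Add any number of players who do not affect the transitions, and give everyone the same polynomially bounded extra reward. This leaves $\alpha$ unchanged. We identify a number $\beta\le\alpha$, given by finite linear programs, that is the exact threshold for well-supported equilibria of the resulting games. If the original players have slack $\beta$ and the added players have any fixed positive slack, an equilibrium can be found in polynomial time. If the two slacks sum to less than $\beta$, the problem is PPAD-hard and needs exponentially many reward queries. We also show that the supremum of $\alpha$ is the exact threshold for well-supported equilibria, with a single slack, in every class of normal-form games closed under disjoint unions and this extension. For ordinary Nash equilibria of one-state games, we locate the threshold within a factor $O(k)$ of $\alpha$, whatever the total number of players.
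\end{abstract}

\section{Introduction}
Many multi-agent systems are cooperative apart from a few conflicts of interest. Markov games \cite{shapley} model such systems, but their equilibria are hard to compute in general \cite{dgp,dgz}. Potential games \cite{ms} and Markov potential games \cite{lopp} avoid this difficulty under a condition that a small change of payoffs can destroy.

Guo, Li, Maheshwari, Sastry and Wu \cite{source} measure the failure of that condition by the \emph{game elasticity parameter} $\alpha$. One of their main examples is the perturbed Markov team game, with payoffs $u_i=r+\xi_i$. Their Nash-regret bounds level off at a floor that depends on $\alpha$, and they ask for sharp upper and lower bounds. This raises a question about the parameter itself. Does $\alpha$ limit what can be computed, or only what can be proved with a potential function?

Worst-case hardness does not answer this question, because it chooses a complicated perturbation $\xi$ that grows with the instance. A given perturbation may be very simple. It may involve two players out of a million, and it may be zero-sum or dominance solvable. One would expect an algorithm designed for that perturbation to do much better than $\alpha$. We show that it cannot in one-state games, and we find the parameter that replaces $\alpha$ when there are several stages.

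We fix a Markov game $\cH$ with $k$ players and payoffs $\xi_i$. A \emph{team extension} of $\cH$ adds players who do not affect the transitions, and adds a common reward $r$. We assume that $\cH$ is \emph{layered} (Definition \ref{def:layered}), which covers all finite-horizon games and all games with action-independent transitions. Its \emph{stage elasticity} $\beta$ is the largest elasticity of a one-stage game formed from its $Q$-functions. Our results are as follows.

\begin{enumerate}
\item \emph{An exact threshold for every layered game} (Theorem \ref{thm:main}). Consider well-supported equilibria with slack $\epsilon$ for the original players and slack $\delta>0$ for the added players. They can be found in polynomial time if $\epsilon\ge\beta$. If $\epsilon+\delta<\beta$, finding one is PPAD-hard and needs $\Omega(2^{N/6})$ reward queries, where $N$ is the total number of players. We have $\beta=(1-\gamma)\alpha$ for one-state games with discount factor $\gamma$, while $\beta=0<\alpha$ is possible with two stages.

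\item \emph{A lower bound on Nash-regret for all algorithms} (Theorem \ref{thm:nash}). For one-state $\cH$, an ordinary $\alpha$-Nash equilibrium is easy to find and a $2^{-14}\alpha/k$-Nash equilibrium is intractable. The gap does not depend on $N$. A version with a larger gap holds for all layered games.

\item \emph{A classification of normal-form games} (Theorem \ref{thm:class}). In any class closed under disjoint unions and team extensions, the threshold for well-supported equilibria with one common slack is the supremum of the elasticity over the class. No other feature of the class affects the threshold.
\end{enumerate}

In the hard instances the common reward is polynomially large and $\xi$ is fixed. Equivalently, if payoffs are scaled to $[-1,1]$, the perturbation is polynomially small.

The algorithms use the classical potential argument. The main work is a lower bound that loses nothing against them. Its key step (Lemma \ref{lem:ratchet}) takes the cycle of deviations that certifies the elasticity and uses it to drive an arbitrarily long counter. The construction works at every slack below the elasticity and has no spurious mixed equilibria.

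\subsection{Additional Related Works}
Near-potential normal-form games were introduced by Candogan, Ozdaglar and Parrilo \cite{cop}. Work following \cite{source} bounds $\alpha$ in continuous-time games \cite{glz}, learns near-potential functions \cite{neppo}, and analyzes decentralized learning \cite{mws,etesami}. These papers give upper bounds. We know of no earlier lower bound that holds for each fixed perturbation.

The closest lower bound is due to Deligkas, Fearnley, Hollender and Melissourgos \cite{dfhm}. They prove that $\epsilon$-well-supported equilibria of graphical games with payoffs in $[0,1]$ are PPAD-hard to find for every $\epsilon<1$. These games have elasticity at most $1$, so this settles the threshold for the class of \emph{all} games of elasticity at most $1$. Theorem \ref{thm:class} obtains the same threshold for the class generated by any single game of elasticity $1$. Exponential query bounds for general games appear in \cite{bab}.

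For team games, one zero-sum adversary still permits an approximation scheme \cite{akpvm}. Following \cite{bc}, two-team zero-sum games were shown to be PPAD-hard \cite{apsy,bcch}. There the conflicting part of the game grows with the instance. Mixed equilibria of common-payoff games are hard at exponentially small accuracy \cite{br}.

Our proofs borrow three ideas. Quadratic imitation is used to concentrate mixed strategies in \cite{br}. Embedding a path so that motion is forward along it and backward beside it goes back to \cite{hpv}. Evaluating circuits reversibly, one gate at a time, follows \cite{bennett,rub}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. Players randomize independently. The \emph{gain} of switching from one action to another is the change in the player's expected payoff against the mixed strategies of the others. The \emph{regret} of an action is the largest gain of switching away from it. The regret of a player is the expected regret of her action.

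\section{Markov games and team extensions}\label{sec:setup}
Let $\cH=\langle [k],S,(A_i),(\xi_i),P,\gamma\rangle$ be a Markov game with finite state and action sets, rational data, and discount factor $\gamma\in[0,1)$. Put $A=\prod_iA_i$. Policies are stationary. We write $V_i(s,\pi)$ for the expected discounted sum of payoffs from state $s$, and
\[
Q_i^\pi(s,a)=\xi_i(s,a)+\gamma\sum_{s'}P(s'|s,a)V_i(s',\pi).
\]
The normal-form game $Q^\pi(s,\cdot)=(Q_i^\pi(s,\cdot))_i$ is the \emph{stage game} at $s$. The same notation is used for other Markov games.

\begin{definition}[Layered game]\label{def:layered}
The game $\cH$ is \emph{layered} if there is a map $\rho:S\to\mathbb N$ such that $P(s'|s,a)=0$ when $\rho(s')>\rho(s)$, and $P(s'|s,a)$ does not depend on $a$ when $\rho(s')=\rho(s)$.
\end{definition}

Games with action-independent transitions have a single layer. Any Markov game played for finitely many periods is layered once the remaining time is included in the state.

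\begin{definition}[Team extension]
A \emph{team extension} $\cG$ of $\cH$ has the $k$ \emph{original} players and $N-k$ \emph{added} players, whose joint action is denoted by $b$. The states and transitions are those of $\cH$. For some common reward $r$,
\[
u_i(s,a,b)=r(s,a,b)+\xi_i(s,a)\quad(i\le k),\qquad u_i(s,a,b)=r(s,a,b)\quad(i>k).
\]
Team extensions of normal-form games are defined in the same way.
\end{definition}

\begin{definition}[Equilibria]
A policy $\pi$ of $\cG$ is an \emph{$(\epsilon,\delta)$-equilibrium} if, in every stage game $Q^\pi(s,\cdot)$ of $\cG$, each action used with positive probability has regret at most $\epsilon$ for an original player and at most $\delta$ for an added player. It is an \emph{$\epsilon$-stationary Nash equilibrium} (NE) if no player can raise her value by more than $\epsilon$ from any initial state.
\end{definition}

For $\epsilon=\delta$ the first notion is the usual \emph{$\epsilon$-well-supported equilibrium}. The second is the notion used in \cite{source}. Summing one-step regrets shows that an $(\epsilon,\epsilon)$-equilibrium is an $\epsilon/(1-\gamma)$-stationary NE. Conversely, in an $\epsilon$-stationary NE each player has regret at most $\epsilon$ in each stage game, since her best-response value is at least the value of any one-step deviation.

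Throughout, $\cH$ is fixed and the extension is the input. Let $R$ be a bound on $|r|$, given in unary. In the \emph{explicit model}, each $r(s,\cdot,\cdot)$ is given as a table on $A$ plus a sum of tables that involve at most five players each. Expected payoffs are then computable in polynomial time. In the \emph{query model}, an algorithm may evaluate $r$ at any $(s,a,b)$, and so can also simulate trajectories.

\begin{definition}[Intractability]
A search problem on team extensions is \emph{intractable} if both of the following hold. It is PPAD-hard in the explicit model. In the query model, every randomized algorithm with success probability $2/3$ needs $\Omega(2^{N/6})$ queries, on instances where $R$ and the numbers of actions are polynomial in $N$.
\end{definition}

\section{Stage elasticity}\label{sec:beta}
The game elasticity parameter $\alpha(\cH)$ is the infimum of those $c$ for which some function $\Psi$ satisfies\footnote{In \cite{source}, $\Psi$ is also required to lie in a bounded equicontinuous class. We impose no such condition.}
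\[
\big|(V_i-\Psi)(s,\pi_i',\pi_{-i})-(V_i-\Psi)(s,\pi_i,\pi_{-i})\big|\le c\qquad\text{for all }s,i,\pi,\pi_i'.
\]
The \emph{elasticity} of a normal-form game $\xi$ is the value of a finite linear program \cite{cop}:
\begin{equation}\label{eq:a0}
\alpha_0(\xi)=\min_{\Phi:A\to\mathbb R}\ \max_{i,a,a_i'}\big|(\xi_i-\Phi)(a_i',a_{-i})-(\xi_i-\Phi)(a)\big|.
\end{equation}
Its dual is a maximum mean cycle problem \cite{karp}. This gives the following quantitative form of the cycle criterion of \cite{ms}.

\begin{lemma}[Critical cycle]\label{lem:cycle}
Let $\alpha_0(\xi)>0$ and let $\Phi$ attain \eqref{eq:a0}. There is a periodic sequence $(\bar a^t)_{t\in\mathbb Z}$ in $A$ such that $\bar a^t$ and $\bar a^{t+1}$ differ in the action of exactly one player $i_t$, with $i_t\ne i_{t+1}$ and
\[
(\xi_{i_t}-\Phi)(\bar a^{t+1})-(\xi_{i_t}-\Phi)(\bar a^t)=\alpha_0(\xi).
\]
\end{lemma}

\begin{definition}[Stage elasticity]
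The \emph{stage elasticity} of a layered game $\cH$ is
\[
\beta(\cH)=\max\{\alpha_0(Q^\pi(s,\cdot)):\ s\in S,\ \pi\text{ a deterministic policy of }\cH\}.
\]
\end{definition}

Thus $\beta$ is the largest value among finitely many finite linear programs. Next, we compare it with $\alpha$.

\begin{proposition}\label{prop:compare}
Let $\cH$ be layered.
\begin{itemize}
\item[(i)] Every team extension $\cG$ has $\alpha(\cG)=\alpha(\cH)$.
\item[(ii)] We have $\beta(\cH)\le\alpha(\cH)$.
\item[(iii)] If the transitions do not depend on actions, then $\alpha(\cH)\le\beta(\cH)/(1-\gamma)$. Equality holds when $|S|=1$.
\end{itemize}
\end{proposition}

\section{Examples}
\subsection{A perturbation between two players}
Take one state, two players with actions in $\{0,1\}$, and payoffs $\xi_1=\kappa a_1a_2$ and $\xi_2=0$, where $\kappa>0$. The cycle through the four profiles has total gain $\kappa$, so $\beta=\kappa/4$. This game is trivial to solve. Its team extensions are perturbed team games in the sense of \cite{source}, and Theorem \ref{thm:main} shows that their threshold is exactly $\kappa/4$.

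\subsection{Turn-based games}
Suppose that $\cH$ is layered and that only one player's action matters at each state. Every stage game is then a potential game, so $\beta=0$. Yet $\alpha$ can be positive. Let player 1 choose whether to continue ($a_1=1$) or stop. If play continues, player 2 chooses $a_2\in\{0,1\}$, player 1 receives $a_2$, and the game ends. Then $V_1=\gamma a_1a_2$ and $V_2=0$ at the first state, so $\alpha\ge\gamma/4$. Hence $\alpha$ can overstate the difficulty of a game with several stages.

\section{The computational threshold}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\cH$ be a layered Markov game with stage elasticity $\beta$.
\begin{itemize}
\item[(i)] For every $\delta>0$, Algorithm \ref{alg} finds a deterministic $(\beta,\delta)$-equilibrium of any team extension of $\cH$. Its running time and number of queries are polynomial in the input size and $1/\delta$.
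\item[(ii)] For all fixed $\epsilon,\delta>0$ with $\epsilon+\delta<\beta$, finding an $(\epsilon,\delta)$-equilibrium of a team extension of $\cH$ is intractable.
\end{itemize}
\end{theorem}

So $\beta$ is exactly the slack that the original players must be given if the remaining players are to optimize to arbitrary fixed precision. With one common slack, the theorem places the threshold in $[\beta/2,\beta]$.

The next result concerns ordinary equilibria. As in \cite{source}, the Nash-regret of policies $\pi^{(1)},\dots,\pi^{(T)}$ is the average, over the sequence, of the largest gain in value available to a player.

\begin{theorem}\label{thm:nash}
Let $\cH$ be layered, with $k$ players and $\beta>0$. Consider its team extensions.
\begin{itemize}
\item[(i)] A $\beta/(1-\gamma)$-stationary NE can be found in polynomial time. Finding a $2^{-18}(1-\gamma)\beta/k^2$-stationary NE is intractable.
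\item[(ii)] Suppose that $|S|=1$. An $\alpha$-stationary NE can be found in polynomial time. Finding a $2^{-14}\alpha/k$-stationary NE is intractable. For large $N$, every algorithm that makes at most $2^{N/7}$ queries has expected Nash-regret at least $2^{-16}\alpha/k$ on some $N$-player extension, whatever the value of $T$.
\end{itemize}
\end{theorem}

The \emph{disjoint union} of two normal-form games has the players of both, each with her own payoff. Allowing this operation removes the factor of two for a common slack.

\begin{theorem}\label{thm:class}
Let $\mathcal C$ be a class of finite normal-form games with rational payoffs that is closed under disjoint unions and team extensions. Put $\alpha^*=\sup_{\xi\in\mathcal C}\alpha_0(\xi)$ and fix $\epsilon>0$.
\begin{itemize}
\item[(i)] If $\epsilon>\alpha^*$, a pure $\epsilon$-well-supported equilibrium of any game in $\mathcal C$ can be found with a number of payoff queries polynomial in the total number of actions and the payoff bound.
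\item[(ii)] If $\epsilon<\alpha^*$, finding an $\epsilon$-well-supported equilibrium is intractable, already on the team extensions of one game in $\mathcal C$.
\end{itemize}
\end{theorem}

\begin{algorithm}[ht]
\caption{Layered Improvement Algorithm}\label{alg}
\begin{algorithmic}
\FOR{each layer, in increasing order of $\rho$}
\FOR{each state $s$ in the layer}
\STATE Let $F_i(a,b)=u_i(s,a,b)+\gamma\sum_{s':\rho(s')<\rho(s)}P(s'|s,a)V_i(s',\pi)$, and choose any pure profile.
\WHILE{in the game $F$ an original player can gain more than $\beta$, or an added player more than $\delta$}
\STATE Let one such player make such a switch.
\ENDWHILE
\STATE Set $\pi(s)$ to the resulting profile.
\ENDFOR
\STATE Compute the values $V_i(\cdot,\pi)$ on this layer from the Bellman equations.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All three lower bounds follow from one statement about normal-form games, which is proved in Section \ref{sec:static}.

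\begin{proposition}\label{prop:static}
Let $\xi$ be a $k$-player normal-form game with rational payoffs and $\alpha_0=\alpha_0(\xi)>0$. Fix an integer $J\ge1$, and consider team extensions of the disjoint union of $J$ copies of $\xi$.
\begin{itemize}
\item[(i)] If $\epsilon,\delta\in(0,\alpha_0)$ and $\epsilon+\delta/J<\alpha_0$, finding an $(\epsilon,\delta)$-equilibrium is intractable.
\item[(ii)] If $J=1$, finding a $2^{-14}\alpha_0/k$-NE is intractable.
\end{itemize}
\end{proposition}

\subsubsection*{Proof of Theorem \ref{thm:main}}
We use two observations. First, transitions within a layer do not depend on actions. So, for any policy, the stage game of $\cG$ at $s$ differs from the game $F$ of Algorithm \ref{alg} only by a constant for each player. Second, let $W(s,\pi)$ be the discounted value of $r$. An added player has value $W$. An original player has value $W$ plus her value in $\cH$, and the latter depends only on the policies of the original players.

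(i) When state $s$ is processed, the policy on lower layers is deterministic. Up to constants, $F$ is therefore a team extension of a stage game of $\cH$ under a deterministic policy. Its common reward $\tilde r$ satisfies $|\tilde r|\le R/(1-\gamma)$. Let $\Phi$ attain \eqref{eq:a0} for that stage game, whose elasticity is at most $\beta$. The oscillation of $\Phi$ is bounded in terms of $\cH$.

Every switch strictly increases $\Phi+\tilde r$, and a switch by an added player increases it by more than $\delta$. Hence added players switch $O((1+R)/\delta)$ times. There are fewer than $|A|$ consecutive switches by original players, because no profile repeats. Searching for a switch costs one query per action. The stopping rule and the first observation show that the output is a $(\beta,\delta)$-equilibrium.

(ii) Let $(s^*,\pi^*)$ attain $\beta$, and put $\xi^*=Q^{\pi^*}(s^*,\cdot)$. Given a team extension of $\xi^*$ with common reward $r^*$, define
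\begin{equation}\label{eq:embed}
r(s^*,a,b)=r^*(a,b),\qquad r(s,a,b)=-M_0\,|\{i:a_i\ne\pi_i^*(s)\}|\quad(s\ne s^*).
\end{equation}
Here $M_0=4U+2\beta$, and $U=\max_i\|\xi_i\|_\infty/(1-\gamma)$ bounds all $Q$-functions of $\cH$.

Let $\pi$ be an $(\epsilon,\delta)$-equilibrium. We claim that on every layer below $s^*$ the original players follow $\pi^*$ and $W=0$. Suppose this holds below the layer of $s$, where $\rho(s)<\rho(s^*)$. Switching to $\pi_i^*(s)$ from any other action then gains at least $M_0-2U>\epsilon$. So the original players follow $\pi^*$ on this layer as well, and $W=0$ there. This proves the claim by induction.

The stage game at $s^*$ is therefore the given extension of $\xi^*$, up to constants, and $\pi(s^*)$ is an $(\epsilon,\delta)$-equilibrium of it. Apply Proposition \ref{prop:static}(i) with $J=1$. \qed

\subsubsection*{Proof of Theorem \ref{thm:nash}}
Both upper bounds follow from Theorem \ref{thm:main}(i) with $\delta=\beta$, together with Proposition \ref{prop:compare}(iii).

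(i) Use \eqref{eq:embed} again. Let $\pi$ be an $\epsilon$-stationary NE with $\epsilon=2^{-18}(1-\gamma)\beta/k^2$, and put $w=2k\epsilon/(1-\gamma)\le\beta$. We show by induction that, on each layer below $s^*$, every original player departs from $\pi^*$ with probability at most $2\epsilon/M_0$, and $W\in[-w,0]$.

Given the bound on $W$ in lower layers, switching to $\pi_i^*(s)$ gains at least $M_0-2U-w\ge M_0/2$. Stage regrets are at most $\epsilon$, which gives the bound on the probability. The expected penalty per period is then at most $2k\epsilon$, which gives the bound on $W$.

By the performance difference identity, the values of $\pi$ and $\pi^*$ in $\cH$ differ on these layers by at most $2U(2k\epsilon/M_0)/(1-\gamma)\le w$. Up to constants, the stage game at $s^*$ is thus within $2w$ of the given extension of $\xi^*$. So $\pi(s^*)$ is an $(\epsilon+4w)$-NE of that extension. Since $\epsilon+4w\le9k\epsilon/(1-\gamma)\le2^{-14}\beta/k$, Proposition \ref{prop:static}(ii) applies.

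(ii) With one state, values are stage payoffs divided by $1-\gamma$, and $\alpha=\alpha_0(\xi)/(1-\gamma)$. Intractability is then Proposition \ref{prop:static}(ii). If the expected Nash-regret is below $2^{-16}\alpha/k$, Markov's inequality shows that a uniformly random iterate is a $2^{-14}\alpha/k$-stationary NE with probability at least $3/4$. The query bound rules this out on some instance. \qed

\subsubsection*{Proof of Theorem \ref{thm:class}}
(i) Consider a game in $\mathcal C$ with $N$ players and payoffs bounded by $R$, and let $\Phi$ attain \eqref{eq:a0}. The oscillation of $\Phi$ is at most $N(2R+\alpha^*)$. Each switch with gain above $\epsilon$ increases $\Phi$ by more than $\epsilon-\alpha^*$. So making such switches ends after polynomially many steps.

(ii) Choose $\xi\in\mathcal C$ and $J$ with $\epsilon(1+1/J)<\alpha_0(\xi)$. Apply Proposition \ref{prop:static}(i) with $\delta=\epsilon$. \qed

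\section{The lower bound for a single stage}\label{sec:static}
By scaling, assume that $\alpha_0(\xi)=1$. Note that $k\ge2$, since one-player games have elasticity zero. We first build a counter driven by the critical cycle (Lemma \ref{lem:ratchet}). We use it to simulate one player with an arbitrary payoff, and a single such player suffices for hardness (Lemma \ref{lem:dissent}).

\subsection{The ratchet}
Take a rational $\Phi$ and a cycle $(\bar a^t)$ as in Lemma \ref{lem:cycle}. Fix $\theta\in(0,1)$ and define
\[
C_t(a)=-\sum_{i=1}^kc_{t,i}(a_i),\qquad
c_{t,i}(p)=\begin{cases}0&\text{if }p=\bar a_i^t,\\ \theta&\text{if }i=i_t\text{ and }p=\bar a_i^{t+1},\\ 8&\text{otherwise.}\end{cases}
\]
Only players $i_t$ and $i_{t+1}$ have different penalties at $t$ and $t+1$. Hence
\begin{equation}\label{eq:C}
-8k\le C_t\le0,\qquad|C_{t+1}-C_t|\le16,\qquad(C_{t+1}-C_t)(\bar a^{t+1})=\theta,\qquad(C_{t+1}-C_t)(\bar a^{t+2})=8.
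\end{equation}

Let $a^{(1)},\dots,a^{(J)}$ be the profiles in the $J$ copies of $\xi$. Add two \emph{pointers} with actions $X\in\{0,2,\dots,2m\}$ and $Y\in\{1,3,\dots,2m-1\}$. They determine the \emph{count} $t=(X+Y-1)/2\in\{0,\dots,2m-1\}$. The \emph{ratchet} is the team extension with common reward
\begin{equation}\label{eq:r1}
r_1=\sum_{j=1}^J\big(C_t(a^{(j)})-\Phi(a^{(j)})\big)-20J(X-Y)^2.
\end{equation}
Each step of the cycle releases a surplus of $1$. The mover keeps $1-\theta$, and a pointer collects $\theta$ by advancing the count.

A \emph{local move} starts from an action used with positive probability. For an original player it is any switch. For a pointer it is a \emph{step}, that is, a change by $\pm2$.

\begin{lemma}[Ratchet]\label{lem:ratchet}
Consider a mixed profile of the ratchet. Suppose that every local move of an original player gains less than $1-\theta$, and every local move of a pointer gains less than $J\theta$. Then $t=2m-1$ with probability one.
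\end{lemma}

\begin{proof}
A step of $X$ from $x$ to $x+2$ changes the expected quadratic term by $80J(\E Y-x-1)$. By \eqref{eq:C}, it changes the other terms by at most $16J$. So $\E Y\le x+5/4$ for every $x$ in the support of $X$. This also holds when the step is unavailable. The same argument applies to downward steps and to $Y$. Thus each support point of either pointer is within $5/4$ of the mean of the other. In particular, each support is one point or two consecutive points.

Let $e$ be the least point in the two supports. Call its owner the \emph{rear} pointer and the other the \emph{front} pointer. The rear pointer takes values in $\{e,e+2\}$. The front pointer is at least $e+1$ and has mean at most $e+5/4$. So it takes values in $\{e+1,e+3\}$, and equals $e+3$ with probability at most $1/8$. If that probability is positive, the rear pointer has mean at least $e+7/4$, and then $\Pr(t=e+1)\ge(7/8)^2>3/4$.

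We claim that each copy of $\xi$ plays only the profiles $\bar a^{e+1}$ and $\bar a^{e+2}$. Recall that a switch of player $i$ changes $\xi_i-\Phi$ by at most $1$.

\emph{Case 1: $\Pr(t=e+1)\ge3/4$.} An action outside $\{\bar a_i^{e+1},\bar a_i^{e+2}\}$ has expected penalty at least $6$, while $\bar a_i^{e+1}$ has expected penalty at most $2$. Switching gains at least $3$, so no such action is used. The two profiles differ in one coordinate, and the claim follows.

\emph{Case 2: $\Pr(t=e+1)<3/4$.} The front pointer is then always at $e+1$. So $t\in\{e,e+1\}$ and $\Pr(t=e)>1/4$. For $i\ne i_e$, the action $\bar a_i^e=\bar a_i^{e+1}$ has no penalty, and any other action has expected penalty at least $2$. Switching gains at least $1$, so these players use $\bar a_i^e$. Against them, player $i_e$ gains at least $1-\theta$ by switching from $\bar a_{i_e}^e$ to $\bar a_{i_e}^{e+1}$, by Lemma \ref{lem:cycle}. From any third action she gains at least $2-\theta-1$. So the copy plays $\bar a^{e+1}$, and the claim is proved.

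Suppose that $e\le2m-2$, so that the rear pointer can step from $e$ to $e+2$. When the front pointer is at $e+1$, the quadratic term is unchanged and the count goes from $e$ to $e+1$. By the claim and \eqref{eq:C}, the payoff rises by at least $J\theta$. When the front pointer is at $e+3$, it rises by at least $160J-16J$. This contradicts the hypothesis. Hence $e=2m-1$, which means that $Y=2m-1$ and $X=2m$.
\end{proof}

\subsection{Simulating a player with an arbitrary payoff}
A \emph{game with one dissenter} has one player with action $y\in\{0,1\}$ and payoff $h(y,b)$. The other players have joint action $b$ and share a payoff $q(y,b)$.

An instance of \textsc{End-of-Line} consists of Boolean circuits $\suc,\pre:\{0,1\}^n\to\{0,1\}^n$ with $\pre(0)=0\ne\suc(0)$. A solution is a vertex $u$ with $\pre(\suc(u))\ne u$, or a vertex $u\ne0$ with $\suc(\pre(u))\ne u$. This problem is PPAD-complete \cite{pap,dgp}. In its oracle version, a query at $u$ returns $\suc(u)$ and $\pre(u)$.

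\begin{lemma}\label{lem:dissent}
From an instance of \textsc{End-of-Line} one can construct, in polynomial time, a game with one dissenter and an inverse-polynomial $\zeta\in(0,1)$ such that a solution can be read from any $\zeta$-NE. Each player has at most three actions. The payoffs $q$ and $h$ lie in $[-1,1]$ and are sums of tables on at most five players each.

For the oracle version there is such a game, without the table representation, with $6n+6$ players. Each value of $q$ or $h$ costs at most two oracle queries, and reading the solution costs none.
\end{lemma}

\subsubsection*{Proof of Proposition \ref{prop:static}}
\paragraph{Construction.}
For (i), choose rational $\theta,\iota\in(0,1)$ with $\epsilon+\iota<1-\theta$ and $\delta+\iota<J\theta$. For (ii), put $\theta=1/2$, $\iota=1/16$ and $\epsilon=2^{-14}/k$. Take $q,h,\zeta$ from Lemma \ref{lem:dissent}, and extend $q$ affinely to $y\in[0,1]$. Put
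\[
R_1=\frac{8kJ+64J/\iota}{\zeta},\qquad R_2=\frac{1+2R_1}{\zeta},
\]
and let $m$ be the least integer with $2m-1\ge4R_2/\iota$.

Define $r_0$ as in \eqref{eq:r1}, with $C_{2m-1-t}$ in place of $C_t$. The reflection $(X,Y)\mapsto(2m-X,2m-Y)$ exchanges $r_0$ and $r_1$, so $r_0$ drives the count to $0$. The added players are the two pointers, a \emph{sensor} with action $d\in\{0,1\}$, and the players who choose $b$. The common reward is
\begin{equation}\label{eq:r}
r=r_d+R_1h(d,b)+R_2\,q\Big(\frac{t}{2m-1},b\Big).
\end{equation}
Take an equilibrium as in (i) or (ii). In both cases every player has regret at most $1$. Put $\bar y=\E t/(2m-1)$. We show that the strategies of the $b$-players, with the dissenter playing $1$ with probability $\bar y$, form a $\zeta$-NE of the game with one dissenter.

\paragraph{The $b$-players and the sensor.}
A deviation of a $b$-player changes $\E h(d,b)$ by at most $2$. So it raises $\E q(\bar y,b)$ by at most $(1+2R_1)/R_2=\zeta$.

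Put $\Delta=\E[h(1,b)-h(0,b)]$. If $|\Delta|\le\zeta$, the dissenter has regret at most $\zeta$. We treat the case $\Delta>\zeta$; the case $\Delta<-\zeta$ follows by reflection. By \eqref{eq:C}, the sensor gains at least $R_1\zeta-8kJ=64J/\iota$ by switching from $0$ to $1$. Hence $\Pr(d=0)\le\iota/(64J)$.

A local move changes each of $\sum_jC_t(a^{(j)})$ and $\sum_jC_{2m-1-t}(a^{(j)})$ by at most $16J$. Its gain under \eqref{eq:r} therefore differs from its gain in the ratchet by at most
\begin{equation}\label{eq:iota}
32J\Pr(d=0)+\frac{2R_2}{2m-1}\le\iota.
\end{equation}
This holds whatever strategies the original players and the pointers use.

\paragraph{The dissenter in case (i).}
By \eqref{eq:iota} and the choice of $\theta$ and $\iota$, Lemma \ref{lem:ratchet} applies. So $\bar y=1$, which is the dissenter's best response.

\paragraph{The dissenter in case (ii).}
Here $J=1$. For each original player and each pointer, move the probability of all actions with regret above $1/8$ to one best response. Measure distance by the number of switches for an original player, and by the number of steps for a pointer.

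An original player moves an expected distance of at most $8\epsilon$. A pointer's expected payoff has second differences, in steps, of at most $-160+32=-128$. So an action $j$ steps from her best response has regret at least $64j(j-1)$. Each action that is moved thus travels at most $8$ times its regret. A pointer therefore also moves an expected distance of at most $8\epsilon$.

The gain of a local move changes by at most $192$ per unit of distance moved by another player. Indeed, the change is at most $160+32$ for a pointer's step, and at most $2+16$ for an original player's switch. After the modification, \eqref{eq:iota} shows that every local move in the ratchet gains at most
\[
\tfrac18+192\cdot8(k+2)\epsilon+\iota\le\tfrac18+\tfrac3{16}+\tfrac1{16}<\tfrac12.
\]
By Lemma \ref{lem:ratchet}, the modified profile has $t=2m-1$. The original profile then has $\E t\ge2m-1-16\epsilon\ge2m-2$. The dissenter's regret is $(1-\bar y)\Delta\le2/(2m-1)\le\zeta$.

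\paragraph{Complexity.}
The numbers $R_1,R_2,m$ are polynomially bounded. The first argument of $q$ in \eqref{eq:r} is affine in $X+Y$. So each table of $q$ that involves the dissenter splits into tables with $X$ or $Y$ in her place. Each penalty in $r_d$ involves four players, and the terms $\Phi$ involve only original players. Thus \eqref{eq:r} has the explicit form, which proves PPAD-hardness.

In the query model, $N=Jk+6n+8$, and one value of $r$ costs $O(1)$ oracle queries. It remains to recall why \textsc{End-of-Line} needs $\Omega(2^n)$ queries. Take a uniformly random Hamiltonian path from $0$, with $\suc$ fixing the last vertex. That vertex is the only solution. After at most $n'$ queries that miss it, the revealed arcs split the vertices into at least $2^n-2n'$ paths. The order of these paths, apart from the first, is uniformly random. So the next query or the output hits the solution with probability at most $1/(2^n-2n'-1)$. For $n'=2^n/8$ and large $n$, the total success probability is below $1/3$. \qed

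\section{Conclusion}
For every layered Markov game, the stage elasticity $\beta$ is the exact slack at which well-supported equilibria of its team extensions become tractable. For one-state games this is the parameter $\alpha$ up to normalization, so the error floor of the $\alpha$-potential framework reflects a real computational limit for each perturbation.

Three questions remain open. We do not know the threshold for stationary equilibria of games that are not layered. We do not know the right dependence on $k$ for ordinary Nash equilibria. Finally, our lower bounds use a common reward that is polynomially larger than the perturbation, and they do not cover the case where the two have comparable size.

\appendix
\section{Proofs in Section \ref{sec:beta}}
\subsection{Proof of Lemma \ref{lem:cycle}}
Draw an arc $a\to a'$ of weight $\xi_i(a')-\xi_i(a)$ whenever the profiles differ only in coordinate $i$. Opposite arcs have opposite weights. So a function $\Phi$ has error at most $c$ in \eqref{eq:a0} if and only if
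\begin{equation}\label{eq:arc}
\text{weight}(a\to a')-\Phi(a')+\Phi(a)\le c\quad\text{on every arc.}
\end{equation}
Let $c^*$ be the largest mean weight of a cycle. Summing \eqref{eq:arc} around a cycle gives $c\ge c^*$. Conversely, subtract $c^*$ from every weight, and assign to $a$ the largest total weight of a walk ending at $a$. This function is finite and satisfies \eqref{eq:arc} with $c=c^*$. So $\alpha_0(\xi)=c^*$.

For any optimal $\Phi$, every arc of a cycle of mean $c^*$ is tight in \eqref{eq:arc}. If two consecutive arcs belonged to the same player $i$, she could change $\xi_i-\Phi$ by $2c^*>c^*$ on her own, which is impossible. \qed

\subsection{Proof of Proposition \ref{prop:compare}}
(i) Let $W$ be the discounted value of $r$. If $\Psi$ has error $c$ for $\cH$, then $\Psi+W$ has error at most $c$ for $\cG$. Conversely, given a function for $\cG$, fix the policies of the added players and subtract $W$.

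(ii) Let $\pi$ be deterministic, and let $\pi^a$ be $\pi$ with the profile $a$ played at $s$. The performance difference identity gives
\[
V_i(s,\pi^a)-V_i(s,\pi)=g_s\big(Q_i^\pi(s,a)-V_i(s,\pi)\big),
\]
where $g_s\ge1$ is the discounted number of visits to $s$, starting from $s$, under $\pi^a$. A path that returns to $s$ stays in one layer, so $g_s$ does not depend on $a$. Restricting any $\Psi(s,\cdot)$ to the policies $\pi^a$ gives $g_s\,\alpha_0(Q^\pi(s,\cdot))\le\alpha(\cH)$.

(iii) Here $Q_i^\pi(s,\cdot)$ equals $\xi_i(s,\cdot)$ plus a constant. Let $\Phi_s$ attain \eqref{eq:a0} for $\xi(s,\cdot)$, and let $\Psi$ be the discounted value of the reward $\Phi_s(a)$. The law of the states does not depend on the policy, so $\Psi$ has error at most $\beta/(1-\gamma)$. If $|S|=1$, then $g_s=1/(1-\gamma)$, and the proof of (ii) gives equality. \qed

\section{Proof of Lemma \ref{lem:dissent}}
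We encode the \textsc{End-of-Line} graph as a set of action profiles, called the track. We then define a game whose equilibria lie at the ends of the track.

\subsection{The track}
For $u\in\{0,1\}^n$, let $\omega(u)\in\{0,1\}^\ell$ consist of the symbol $1$, two copies of $u$, and the values on input $u$ of all gates of $\suc$ and $\pre$, in topological order. Gates have fan-in at most two. In the oracle version we omit the gates, so $\ell=2n+1$. Distinct words differ in at least two places.

There are three \emph{blocks}, indexed by $j\in\mathbb Z_3$. Each has $\ell$ players called \emph{cells}. A cell holds $0$, $1$ or a blank, except that the first cell of a block holds $1$ or a blank. Put $u_2^+=\suc(u)$ and $u_0^-=\pre(u)$, and put $u_j^\pm=u$ in the other four cases. Let $\mathcal T'$ be the set of profiles such that:
\begin{itemize}
\item[(a)] each block holds a prefix of some word $\omega(u)$, followed by blanks;
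\item[(b)] some block is full and some block is empty;
\item[(c)] if block $j$ holds all of $\omega(u)$, then block $j\pm1$ holds a prefix of $\omega(u_j^\pm)$, for both signs.
\end{itemize}
Let $\ell_j$ be the length of the prefix in block $j$. If block $j$ is full, put
\[
\pos=2\ell j+\ell_{j+1}-\ell_{j-1}\pmod{6\ell}.
\]
Two full blocks give the same value. This defines a bijection from the length vectors allowed by (b) to $\mathbb Z_{6\ell}$. As $\pos$ increases, block $j+1$ is written one cell at a time, and then block $j$ is erased.

Call two profiles \emph{neighbors} if they differ in exactly one cell. If they are both in $\mathcal T'$, that cell is blank in one of them. Indeed, a single bit of a full block cannot change, and all other bits are determined by a full block through (c). The profile with the blank has a full block that is also full in the other profile. So the two positions differ by $1$, and we draw an arc in the direction of increasing position.

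Each profile has at most one successor and at most one predecessor, since the position determines the lengths and (c) determines any newly written bit. The length of every cycle is a multiple of $6\ell$. In particular, there are no cycles of length $3$ or $4$.

When we pass to an adjacent position, erasing a cell preserves (a)--(c). Writing the prescribed bit also does, unless it completes a block for which (c) fails. In the forward direction this happens exactly when block $2$ holds $\omega(u)$, block $0$ is being completed, and $\pre(\suc(u))\ne u$. In the backward direction it happens exactly when block $0$ holds $\omega(u)$, block $2$ is being completed, and $\suc(\pre(u))\ne u$. Let $z'$ be the profile of the second kind with $u=0$.

Add one more cell, the \emph{flag} $\varphi\in\{0,1\}$. Put $z^0=(z',0)$ and $\mathcal T=(\mathcal T'\times\{1\})\cup\{z^0\}$, with an arc from $z^0$ to $(z',1)$. Neighbors in $\mathcal T$ are still exactly the pairs joined by an arc. An \emph{end} is a profile of $\mathcal T$ that lacks a successor or a predecessor. Every end other than $z^0$ has a full block that contains a solution.

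The dissenter is the first cell of block $1$, with her two actions relabeled $0$ and $1$. On $\mathcal T$, let $f$ be $\varphi$ plus the representative of $\pos$ in $\{1,\dots,6\ell\}$. Let $g$ be $\varphi$ plus its representative in $\{0,\dots,6\ell-1\}$. Arcs from position $0$ to position $1$ are moves of the dissenter, and arcs from position $-1$ to position $0$ are not. So $g$ increases by $1$ along every arc of the dissenter, and $f$ increases by $1$ along every other arc.

On $\mathcal T$, each position is recognized by testing whether at most three cells are blank. If a block is partly written, test the two cells at the end of its prefix and the last cell of the full block. Otherwise, test one cell in each block. Using these tests as indicators, we extend $f$ and $g$ to all profiles as polynomially bounded sums of tables on at most three cells.

Finally, we define a function $v$ that is $0$ on $\mathcal T$ and at least $1$ elsewhere. In the oracle version, $v$ is the indicator of the complement of $\mathcal T$, and costs at most two queries. In the circuit version, $v$ counts the violated constraints in the following list, each of which involves at most three cells:
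\begin{itemize}
\item a written cell that is not first in its block follows a written cell;
\item a written gate or duplicate has the value dictated by its earlier cells;
\item some last cell is written, and some first cell is blank;
\item if the last cell of block $j$ is written, each written input cell of block $j\pm1$ agrees with the cell of block $j$ that holds the corresponding bit of $u_j^\pm$;
\item if $\varphi=0$, each cell agrees with $z^0$.
\end{itemize}
Let $M\ge1$ be a polynomial bound on $v$, $|f|$ and $|g|$.

\subsection{The game}
The players are the cells, with profile $z$, and two further players with actions $\sigma,\tau\in\{0,1\}$. This makes $3\ell+3$ players. Put $\Lambda=10^4M^2$, and let $\operatorname{dist}$ be Hamming distance. Before scaling, the shared payoff is
\[
q=4M\big(6\sigma\tau-4\tau+\sigma-2\varphi\sigma(1-\tau)\big)-\Lambda\sigma v(z)+\sigma(2\tau-1)f(z)-\tfrac1{16}\operatorname{dist}(z,z^0).
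\]
The dissenter's payoff $h$ is the same with $g$ in place of $f$. Each table involves at most five players. The player $\sigma$ turns on the penalty for leaving the track, and $\tau$ selects the direction of motion along it.

\medskip\noindent\textbf{Claim.} \emph{In every $1/32$-well-supported equilibrium, the cells play a pure profile that is an end other than $z^0$.}
\medskip

Write $\bar\sigma,\bar\tau,\bar\varphi$ for the means. The gains of switching $\sigma$ and $\tau$ from $0$ to $1$ are
\begin{align*}
\Delta_\sigma&=4M\big(6\bar\tau+1-2\bar\varphi(1-\bar\tau)\big)-\Lambda\E v+(2\bar\tau-1)\E f,\\
\Delta_\tau&=4M\big((6+2\bar\varphi)\bar\sigma-4\big)+2\bar\sigma\E f.
\end{align*}
These formulas give three facts.
\begin{itemize}
\item[(F1)] If $\bar\sigma\le1/4$, then $\Delta_\tau\le-7M$, so $\bar\tau=0$.
\item[(F2)] If $\bar\sigma>0$, then $\Delta_\sigma\ge-1/32$, so $\Lambda\E v\le30M$.
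\item[(F3)] Suppose that $\Lambda\E v\le M$, and that $\bar\tau\ge1/4$ or $\bar\varphi=0$. Then $\Delta_\sigma\ge2M$, so $\bar\sigma=1$. In turn $\Delta_\tau\ge6M$, so $\bar\tau=1$.
\end{itemize}
For a cell $i$ and an action $p$, put $v_i(p)=\E v(p,z_{-i})$.

\paragraph{Step 1: $\bar\sigma>1/4$.}
Suppose that $\bar\sigma\le1/4$. We show that $z=z^0$ with probability one. Then (F3) gives $\bar\sigma=1$, a contradiction.

If $\bar\sigma=0$, only the distance term depends on $z$, so every cell follows $z^0$. Now let $\bar\sigma>0$. By (F1), $\bar\tau=0$, and then $\Delta_\sigma\ge-1/32$ gives $\bar\varphi\le3/4$. Take a cell $i$ other than the flag and an action $p\ne z_i^0$. Since $\varphi=0$ with probability at least $1/4$, we have $v_i(p)\ge1/4$. By (F2), it follows that $\Pr(z_i\ne z_i^0)\le4\E v\le1/2$, and hence $v_i(z_i^0)\le2\E v\le1/8$.

Switching from $p$ to $z_i^0$ therefore gains at least $1/16+\bar\sigma(\Lambda/8-2M)\ge1/16$. So all these cells follow $z^0$. The flag then gains at least $1/16+\bar\sigma(8M-2M)$ by switching from $1$ to $0$. Hence $z=z^0$.

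\paragraph{Step 2: the support lies along at most two arcs.}
Each cell $i$ has an action $p'$ with $v_i(p')\le\E v\le30M/\Lambda$. A switch changes the payoff terms other than the one containing $v$ by at most $10M+1/16$. So every action $p$ in her support satisfies $\Lambda\bar\sigma(v_i(p)-v_i(p'))\le11M$. By Step 1,
\begin{equation}\label{eq:eta}
\Pr\big((p,z_{-i})\notin\mathcal T\big)\le v_i(p)\le\eta:=\frac{74M}{\Lambda}<\frac1{100M}.
\end{equation}
Take any list of at most six pairs $(i,p)$ with $p$ in the support of cell $i$. Since $7\eta<1$, a union bound gives a profile $z^*\in\mathcal T$ in the support such that $(p,z^*_{-i})\in\mathcal T$ for every listed pair.

Let $n_i$ be the size of the support of cell $i$. If $\sum_i(n_i-1)\ge3$, we can list four actions of one cell, or three and two actions of two cells, or two actions each of three cells. In each case $z^*$ has three neighbors in $\mathcal T$, which is impossible. If some $n_i=3$, we obtain a triangle in $\mathcal T$, which is also impossible.

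So at most two cells randomize, each between two actions. Listing these actions shows that the support of $z$ is one of the following:
\begin{itemize}
\item a single profile of $\mathcal T$;
\item the two endpoints of an arc;
\item a square made of a path $z^-\to z^*\to z^+$ and a fourth profile $z^\circ$.
\end{itemize}
In the last case $z^\circ\notin\mathcal T$, as there is no cycle of length $4$. Let cell $i$ move on the first arc and cell $j$ on the second. Applying \eqref{eq:eta} to $(j,z_j^+)$ and to $(i,z_i^-)$ gives
\begin{equation}\label{eq:corner}
\Pr(z_i=z_i^-)\le\eta,\qquad\Pr(z_j=z_j^+)\le\eta.
\end{equation}
In all three cases, $\Lambda\E v\le\Lambda M\eta^2\le M$.

\paragraph{Step 3: the support is an end.}
Put $D=\bar\sigma(2\bar\tau-1)$. By (F3) and the first two steps, there are two cases. In the \emph{forward} case, $\bar\sigma=\bar\tau=1$ and $D=1$. In the \emph{backward} case, $\bar\tau<1/4$, $\bar\varphi>0$ and $D<-1/8$.

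Consider a move along an arc, in the direction given by the case. The term $Df$ (or $Dg$, for the dissenter) rises by $|D|$, and the distance term falls by at most $1/16$. The term $-8M\varphi\bar\sigma(1-\bar\tau)$ does not fall: it vanishes in the forward case, and a backward move never raises $\varphi$. So the move gains at least $1/16$. This excludes a support consisting of an arc. It also excludes a single profile that has a next profile in that direction.

For a square, let cell $i$ switch from $z_i^-$ to $z_i^*$ in the forward case, and let cell $j$ switch from $z_j^+$ to $z_j^*$ in the backward case. By \eqref{eq:corner}, with probability at least $1-\eta$ this is a move along an arc as above. Otherwise it leads from $z^\circ$ into $\mathcal T$, which lowers $v$ and changes $f$ and $g$ by at most $2M$. The gain is at least
\[
|D|(1-\eta-2M\eta)-\tfrac1{16}\ge\tfrac{0.97}{8}-\tfrac1{16}>\tfrac1{32},
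\]
so a square is excluded too.

In the forward case we are left with a profile that has no successor. In the backward case we are left with a profile that has no predecessor and has $\varphi=1$. Neither is $z^0$, and the claim follows.

\subsection{From well-supported to ordinary equilibria}
We finish with a standard rounding argument \cite{dgp}. Divide $q$ and $h$ by a polynomially bounded $L\ge1$ so that they lie in $[-1,1]$. Put $N'=3\ell+3$, $\lambda=1/(64L)$ and $\zeta=\lambda^2/(4N')$.

In a $\zeta$-NE, move the probability of every action with regret above $\lambda$ to a best response. Each player moves probability at most $\zeta/\lambda<1/2$. The expected payoff of any action changes by at most $2N'\zeta/\lambda=\lambda/2$. So the new profile is $2\lambda$-well-supported, which corresponds to slack $1/32$ before scaling.

By the claim, the cells now play an end other than $z^0$. Each cell already played her action in that end with probability above $1/2$. The most likely actions in the $\zeta$-NE therefore reveal a solution. \qed

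\end{document}
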